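\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\PTC}{\textsf{PermuteThenClassify}}

\begin{document}

\title{Short Proofs for Fairness Under Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two classifiers that each treat similar people similarly may stop doing so when they compete for a single slot. The main theorem of Dwork and Ilvento on fairness under composition says that no tie-breaking function prevents this. We give a proof that consists of one identity and needs no extension lemma or case analysis: each classifier is read off from the distance to a fixed individual. The original statement has exceptions, which arise only when some individuals are at the maximum distance. We exhibit one on four individuals, and we show that our argument covers exactly those pairs of metrics for which the conclusion is true. We also give a one-paragraph proof of Dwork and Ilvento's theorem that \PTC{} selects a cohort fairly.
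\end{abstract}

\section{Introduction}
A decision about a person is often the joint product of several algorithms, designed and audited by different parties. \emph{Individual fairness}, due to Dwork \textit{et al} \cite{DHPRZ}, asks of each algorithm that people who are close in a task-specific metric receive close distributions over outcomes. Dwork and Ilvento \cite{DI} showed that a system need not inherit this property from its parts.

Their example of online advertising is a good one to keep in mind. An employer and a grocer each decide fairly whether to bid for a user, and when both bid, the platform picks one ad. Two equally qualified users may then see the job ad at different rates because the grocer wants only one of them. Can the platform avoid this by breaking ties cleverly? We give a short proof that it cannot, apart from degenerate cases that we identify exactly. We first outline the results and then compare them with earlier work.

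\paragraph{Task-Competitive Compositions} (Section~\ref{sec:multiple}).
The main theorem of \cite{DI}, the first stated there, asserts that any two nontrivial metrics admit individually fair classifiers whose competition is unfair, whatever the tie-breaking function. Its proof chooses the classifiers after seeing the tie-breaking function. We write down two pairs of classifiers in advance and show that every tie-breaking function fails on one of them (Theorem~\ref{thm:main}). The whole argument is in Section~\ref{sec:competitive}, and its only tool is the triangle inequality.

Our statement differs from the printed one in two ways, and Section~\ref{sec:limits} shows that both are forced. First, \emph{the theorem is false under nontriviality alone} (Example~\ref{ex:four}). We assume instead that some individual is \emph{contested}. This follows from nontriviality whenever all distances are below $1$ (Corollary~\ref{cor:nontrivial}), and it is necessary for the conclusion (Theorem~\ref{thm:exact}). Hence no true instance of the original theorem is lost. Second, the original wording can be read as promising one pair of classifiers that defeats all tie-breaking functions at once. That reading is false even when there is a contested individual (Proposition~\ref{prop:two}), so two pairs is the best possible.

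\paragraph{Dependent Compositions} (Section~\ref{sec:dependent}).
The longest proof in \cite{DI} shows that the mechanism \PTC{} turns a fair classifier into a fair way of selecting exactly $n$ people. We prove this theorem, with its statement unchanged, by fixing the classifier's answers on the two people being compared (Theorem~\ref{thm:ptc}).

\paragraph{Implications of Our Results.}
The classifiers in Theorem~\ref{thm:main} are explicit and depend only on the metrics. An auditor can therefore prepare them without knowing how the platform breaks ties, and has a lower bound in advance on the violation they will reveal.

\subsection{Related Work}
The closest work is \cite{DI}, which contains the only earlier proofs of the two theorems that we know. For competitive composition, Dwork and Ilvento give an algorithm that extends a fair classifier one individual at a time, and deduce that a prescribed difference or ratio of probabilities can be realized on a pair. They then prove a lemma for strict preferences and treat two further cases according to the tie-breaking function. We keep their formula~\eqref{eq:outcome}, and their idea of letting one classifier use up its entire allowed distance so that any interference is too much. Our choice of classifiers makes all the other steps unnecessary. Using the distance to a point as an extremal Lipschitz function is a classical device; it appears, for instance, in McShane's extension theorem \cite{McShane}.

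For cohort selection, the idea of exchanging two individuals in the random order is also from \cite{DI}. There it is followed by a sum over the possible histories of the mechanism, split by which individual comes first and by when the end condition begins. We exchange the two classifier outputs along with the two positions, which removes this bookkeeping.

Later work has mostly pursued new mechanisms and definitions. Chawla, Ilvento and Jagadeesan \cite{CIJ} and Chawla and Jagadeesan \cite{CJ} design fair ad auctions. Dwork, Ilvento and Jagadeesan \cite{DIJ} study pipelines; they quote the fairness of \PTC{} from \cite{DI} and add a monotonicity property. Bairaktari \textit{et al} \cite{BLNSU} optimize the utility of a fair cohort, and Moss\'e \cite{Mosse} studies composition for a multiplicative form of individual fairness. Our proofs do not rely on any result from these papers.

\section{Preliminary Definitions and Assumptions}
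\subsection{General Terminology}
We work in the model of \cite{DI}. Individuals $u,v,w$ belong to a universe $U$. A classifier $C$ outputs a random bit for each individual, and is specified by arbitrary probabilities $p_w=\Pr[C(w)=1]$. Different runs of a classifier, and different components of a system, use independent randomness. Primed symbols refer to a second task.

\subsection{Individual Fairness}
Each task $T$ comes with a metric $\D:U\times U\to[0,1]$, under which distinct individuals may be at distance $0$.\footnote{The bound of $1$ loses nothing: replacing a metric $\D$ by the metric $\min(\D,1)$ changes no fairness constraint.} Following \cite{DI}, the metric is \emph{nontrivial} if it takes a value other than $0$ and $1$.

\begin{definition}[Individual Fairness \cite{DHPRZ}]
A classifier for $T$ is \emph{individually fair}, or simply \emph{fair}, if $|p_u-p_v|\le\D(u,v)$ for all $u,v\in U$.
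\end{definition}

\section{Multiple-Task Composition}\label{sec:multiple}
Fix two tasks $T,T'$ with metrics $\D,\D'$. A \emph{fair pair} $(C,C')$ consists of a fair classifier for each task.

\begin{definition}[Multiple Task Fairness \cite{DI}]
Suppose a system gives $w$ the positive outcome for $T$ with probability $a_w$, and for $T'$ with probability $a'_w$. It satisfies \emph{multiple task fairness} if $|a_u-a_v|\le\D(u,v)$ and $|a'_u-a'_v|\le\D'(u,v)$ for all $u,v\in U$.
\end{definition}

\subsection{Task-Competitive Composition}\label{sec:competitive}

\begin{definition}[Task-Competitive Composition \cite{DI}]
On input $w$, run both $C$ and $C'$. If neither outputs $1$, then $w$ receives no positive outcome. If exactly one does, then $w$ receives the positive outcome for that task. If both do, a \emph{tie-breaking function}, which may be randomized and may depend on $w$, picks one of the two tasks.
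\end{definition}

Let $\ell_w$ and $\ell'_w$ be the probabilities that $T$ and $T'$, respectively, lose a tie at $w$. Then $\ell_w+\ell'_w=1$, and
\begin{equation}\label{eq:outcome}
a_w=p_w(1-\ell_w p'_w),\qquad a'_w=p'_w(1-\ell'_w p_w).
\end{equation}

A task is at risk when it must treat two people somewhat alike while its competitor may tell them apart.

\begin{definition}[Contested Individual]
An individual $v$ is \emph{exposed for $T$} if some $u\in U$ has $\D(u,v)<1$ and $\D'(u,v)>0$. Likewise, $v$ is \emph{exposed for $T'$} if some $u'\in U$ has $\D'(u',v)<1$ and $\D(u',v)>0$. An individual exposed for both tasks is \emph{contested}.
\end{definition}

\begin{theorem}\label{thm:main}
If some individual is contested, then there are two fair pairs such that, for every tie-breaking function, the task-competitive composition of at least one of them violates multiple task fairness.
\end{theorem}

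\begin{proof}
Let $v$ be contested, and choose $u$ with $d=\D(u,v)<1$ and $d'=\D'(u,v)>0$. The first pair is
\[
p_w=1-\D(u,w),\qquad p'_w=\D'(u,w)\qquad(w\in U),
\]
which is fair by the triangle inequality. By \eqref{eq:outcome},
\begin{equation}\label{eq:key}
a_u-a_v\;=\;1-(1-d)(1-\ell_v d')\;=\;d+\ell_v(1-d)d'.
\end{equation}
This exceeds $\D(u,v)$ unless $\ell_v=0$. Exchanging the roles of the tasks gives a second fair pair, whose composition is unfair unless $\ell'_v=0$. But $\ell_v+\ell'_v=1$.
\end{proof}

In words, fairness for either task requires that it win every tie at $v$, and the two tasks cannot both do so. The identity also gives the size of the violation. If two people are at distance $1/2$ in both metrics, then under every tie-breaking function one of the two pairs exceeds the allowed distance by at least $1/8$.

\begin{corollary}\label{cor:nontrivial}
The conclusion of Theorem~\ref{thm:main} holds if
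\begin{enumerate}
\item some $u,v$ are at distance strictly between $0$ and $1$ in both metrics, or
\item both metrics are nontrivial and all distances are less than $1$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, $u$ shows that $v$ is exposed for both tasks. In the second, take any $v$, and take $x,y$ with $\D'(x,y)>0$. By the triangle inequality, one of $x,y$ has positive $\D'$-distance from $v$, so $v$ is exposed for $T$. By symmetry, $v$ is exposed for $T'$.
\end{proof}

\subsection{Limits of the Theorem}\label{sec:limits}
The proof of the main theorem is complete. This subsection shows that its hypothesis cannot be weakened and that its two pairs cannot be replaced by one. We begin with a counterexample to the statement printed in \cite{DI}.

\begin{example}\label{ex:four}
Let $U=\{1,2,3,4\}$ and $\D(1,2)=\D'(3,4)=1/2$. Let every other distance between distinct individuals, in either metric, be $1$. Both are nontrivial metrics. Let $T$ win all ties at $1$ and $2$, and let $T'$ win all ties at $3$ and $4$. The only nonvacuous constraint for $T$ concerns $\{1,2\}$, where $a_w=p_w$. The only one for $T'$ concerns $\{3,4\}$, where $a'_w=p'_w$. So the composition of \emph{every} fair pair satisfies multiple task fairness.
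\end{example}

The argument in \cite{DI} separates two acceptance probabilities by the full allowed distance and then needs the smaller one to be positive. This step fails at distance $1$. The next theorem describes all the exceptions. Call a tie-breaking function \emph{safe} if it composes every fair pair into a system that satisfies multiple task fairness.

\begin{theorem}\label{thm:exact}
A tie-breaking function is safe if and only if
\begin{enumerate}
\item[(i)] each task wins ties with probability $1$ at every individual exposed for it, and
\item[(ii)] $\ell_u=\ell_v$ whenever $\D(u,v)=\D'(u,v)=0$.
\end{enumerate}
A safe tie-breaking function exists if and only if no individual is contested.
\end{theorem}

\begin{proof}
Identity~\eqref{eq:key} uses only that $v$ is exposed for $T$. Together with its counterpart for $T'$, it shows that (i) is necessary. The fair pair $p\equiv p'\equiv1$ gives $a_w=1-\ell_w$, so (ii) is necessary.

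Now assume (i) and (ii), and fix a fair pair. By symmetry it suffices to check the constraint for $T$, and only for $u,v$ with $\D(u,v)<1$. We claim that $\ell_up'_u=\ell_vp'_v$.
\begin{itemize}
\item If $\D'(u,v)>0$, both individuals are exposed for $T$, so $\ell_u=\ell_v=0$.
\item If $\D'(u,v)=0$, then $p'_u=p'_v$. If also $\D(u,v)=0$, then $\ell_u=\ell_v$ by (ii). Otherwise both individuals are exposed for $T'$, so $\ell_u=\ell_v=1$.
\end{itemize}
The claim and \eqref{eq:outcome} give $|a_u-a_v|\le|p_u-p_v|\le\D(u,v)$.

Finally, (i) cannot hold at a contested individual. If there is none, let $T$ win at the individuals exposed for $T$, and let $T'$ win elsewhere. Then (i) holds. So does (ii), because two individuals at distance $0$ in both metrics have the same distances to everyone, and hence the same exposure.
\end{proof}

We turn to the order of the quantifiers.

\begin{proposition}\label{prop:two}
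If $U=\{u,v\}$, then for every fair pair there is a tie-breaking function under which its composition satisfies multiple task fairness.
\end{proposition}

\begin{proof}
Put $\delta=p_u-p_v$, $\delta'=p'_u-p'_v$ and $q=p_up'_u-p_vp'_v$, naming the individuals so that $q\ge0$. Writing $x_+=\max(x,0)$, we have $q=p'_u\delta+p_v\delta'\le\delta_++\delta'_+$. So some $\ell\in[0,1]$ has $\ell q\le\delta_+$ and $(1-\ell)q\le\delta'_+$. Take $\ell_u=\ell_v=\ell$. By \eqref{eq:outcome}, the difference $a_u-a_v=\delta-\ell q$ lies between $0$ and $\delta$, and $a'_u-a'_v=\delta'-(1-\ell)q$ lies between $0$ and $\delta'$.
\end{proof}

When both distances between $u$ and $v$ lie in $(0,1)$, Theorem~\ref{thm:main} applies to this universe, yet no single fair pair defeats every tie-breaking function.

\section{Dependent Composition}\label{sec:dependent}
Competition also arises within one task, when individuals compete for a limited number of places. Let $U$ be finite and $1\le n\le|U|$.

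\begin{definition}[Offline Cohort Selection \cite{DI}]
A mechanism solves the \emph{cohort selection problem} if it outputs a set $M\subseteq U$ of size $n$ with $|\Pr[u\in M]-\Pr[v\in M]|\le\D(u,v)$ for all $u,v\in U$.
\end{definition}

The mechanism \PTC{} of \cite{DI} scans $U$ in uniformly random order and selects each individual on whom $C$ outputs $1$, stopping when it has $n$. If at some point there are exactly as many individuals left as open places, it selects them all. This \emph{end condition} ensures that $|M|=n$.

\begin{theorem}[Dwork and Ilvento \cite{DI}]\label{thm:ptc}
For every fair classifier $C$, \PTC{} solves the cohort selection problem.
\end{theorem}

\begin{proof}
Draw all the bits $C(w)$ in advance, independently of the order. The set of selected positions depends only on the list of these bits in scanning order. Fix $u\ne v$, and let $g(i,j)$ be the probability that $u$ is selected when the bits of $u$ and $v$ are set to $i$ and $j$. Exchanging both the positions and the bits of $u$ and $v$ keeps the order uniform, leaves the list unchanged, and puts $u$ where $v$ was. So when the bits of $u$ and $v$ are $i$ and $j$, the probability that $v$ is selected is $g(j,i)$. Averaging over the two bits, the terms with $i=j$ cancel, and
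\begin{align*}
\Pr[u\in M]-\Pr[v\in M]
&=\bigl(p_u(1-p_v)-(1-p_u)p_v\bigr)\bigl(g(1,0)-g(0,1)\bigr)\\
&=(p_u-p_v)\bigl(g(1,0)-g(0,1)\bigr).
\end{align*}
Since $g$ takes values in $[0,1]$, the absolute value is at most $|p_u-p_v|\le\D(u,v)$.
\end{proof}

The form of the end condition plays no part in this inequality. Any rule that selects positions by looking only at the shuffled list of bits preserves individual fairness.

\section{Conclusions and Future Work}
Tie-breaking can guarantee fairness for two competing tasks exactly when no individual is contested, and the obstruction is the single identity~\eqref{eq:key}. Cohort selection by \PTC{} is fair because the mechanism sees individuals only through their independently drawn bits.

Proposition~\ref{prop:two} leaves a question that we have not settled: for which pairs of metrics can a platform always achieve fairness if it chooses its tie-breaking function after seeing the classifiers?

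\end{document}
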